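\documentclass[10pt]{article}
\usepackage[margin=2.3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rt}{\mathcal{R}^{\mathrm{true}}}
\newcommand{\Rc}{\mathcal{R}^{\mathrm{comp}}}
\newcommand{\Rx}{\mathcal{R}^{\mathrm{exact}}}
\newcommand{\gap}{\Delta\mathcal{R}}
\newcommand{\kmax}{k_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defin}{Definition}

\title{Square-root thresholds for inexact solves in a residual-corrected\\ low-rank ADI iteration for Sylvester equations}
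\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the two shifted linear systems in each step of the low-rank ADI iteration for Sylvester equations must be solved. K\"urschner's stopping criterion keeps the gap between the computed and the true residual below $\eps$ over $\kmax$ steps by means of a threshold $\eps/(\check c_k\kmax)$, where $\check c_k\ge1$ depends on norms of Cayley transforms. We show that the threshold $\eps/\sqrt{\kmax}$ suffices if the right-hand sides are taken as projections of the true residual. This correction needs no additional solves and does not increase the rank. Apart from exact arithmetic and the nonsingularity needed to define the iteration, nothing is assumed. In the worst case the threshold is optimal, including its constant, among schemes that make the same number of steps with one rank-one update per step. If a contracting cycle of shifts is available, a threshold independent of $\kmax$ is possible, at the price of a prescribed fraction of additional columns plus a fixed number. We also bound the distance to the exact iteration.
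\end{abstract}

\section{Introduction}
This paper concerns the generalized Sylvester equation
\begin{equation}\label{sylv}
AXC+MXB=-fg^*
\end{equation}
with large sparse $A,M\in\C^{n\times n}$ and $B,C\in\C^{m\times m}$, and with thin factors $f\in\C^{n\times r}$, $g\in\C^{m\times r}$. Such equations occur in control and model reduction, and their solutions can often be approximated by matrices of low rank; see the survey \cite{Sim16}. One way to compute such an approximation is the low-rank alternating direction implicit (LR-ADI) iteration \cite{BLT09,BK14}. Its cost is dominated by two shifted linear systems per step. When these are solved iteratively, one needs a rule for stopping the inner solvers.

The usual approach comes from the theory of inexact Krylov methods \cite{SS03,ES04}. One bounds the \emph{residual gap}, the difference between the residual which the method computes and the true one, by a sum of one term per step. Each of the $\kmax$ steps then receives the share $\eps/\kmax$ of a target $\eps$. K\"urschner and Freitag \cite{KF20} did this for Lyapunov equations, and their strategy is also used in \cite{BPS23}. The closest work to ours is K\"urschner's extension to \eqref{sylv} \cite[Theorem~3]{Kue24}. Its threshold is $\eps/(\check c_k\kmax)$, where $\check c_k\ge1$ involves the norms of two Cayley transforms. We know of no later improvement of this criterion.

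The factor $\kmax$ is caused by inner residuals which all move the gap in the same direction. Earlier errors are known, however, and later right-hand sides can be chosen to work against them. This leads to the following results.
\begin{itemize}
\item For an iteration with corrected right-hand sides, the threshold $\eps/(\check c_k\kmax)$ can be replaced by $\eps/\sqrt{\kmax}$, for all coefficients and shifts for which the iteration is defined (Theorem~\ref{thm:main}). The distance to the exact iteration contains a further term, which is of lower order for a capped correction if the shifts contract uniformly (Theorem~\ref{thm:dist}).
\item The new threshold is optimal in the worst case, with its constant, among all schemes that make $\kmax$ rank-one updates from pairs of inexact solves, however they choose their right-hand sides (Theorem~\ref{thm:lower}).
\item If a contracting cycle of shifts is used and $\mu\kmax+O(1)$ additional columns are allowed, for any fixed $\mu>0$, then the threshold need not depend on $\kmax$ (Theorem~\ref{thm:free}).
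\item The order $\eps/\sqrt{\kmax}$ is also attained with the recurrences of \cite{Kue24} by changing only the stopping tests. The gap bound then carries a computable factor, which equals one if the current residual factors are the smallest so far (Theorem~\ref{thm:orig}).
\end{itemize}

The ingredients of the correction have precedents. Residual replacement is an established remedy for rounding errors in Krylov methods \cite{VY00}. Alternating least squares is used to follow a residual in low-rank format in \cite{DS14}. Steering each increment against the accumulated sum, so that only squares add up, is the mechanism of Blackwell's approachability theorem \cite{Bla56}.

Section~\ref{sec:adi} recalls the standard iteration and introduces the corrected one. Section~\ref{sec:inner} contains the thresholds, the lower bound and remarks on implementation. Section~\ref{sec:ex} gives two closed-form examples, and Section~\ref{sec:concl} lists open questions. We report no numerical experiments.

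\subsection{Notation}
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The conjugate transpose and pseudoinverse of $P$ are $P^*$ and $P^\dagger$, and $\preceq$ is the Loewner order. Singular values $\sigma_i(P)$ are ordered decreasingly, and $\vol_s(P):=\sigma_1(P)\cdots\sigma_s(P)$ with $\vol_0:=1$. The columns of $\orth(P)$ are an orthonormal basis of $\range(P)$. Blocks without columns are allowed, and their outer products are zero. Rounding errors are disregarded throughout.

\section{The inexact low-rank ADI iteration with corrected right-hand sides}\label{sec:adi}
We assume that $M$ and $C$ are nonsingular and that shifts $\alpha_k,\beta_k\in\C$ are given for which $A+\beta_kM$ and $B+\alpha_kC$ are nonsingular.

\subsection{Review of the standard iteration}
Put $\gamma_k:=-(\alpha_k+\beta_k)$ and define the Cayley transforms
\[
\cC_k^A:=(A-\alpha_kM)(A+\beta_kM)^{-1},\qquad \cC_k^B:=(B+\alpha_kC)^{-1}(B-\beta_kC).
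\]
They are rational functions of $AM^{-1}$ and $C^{-1}B$, respectively, so each family commutes. For $j\le k$ let
\[
\cT_{k,j}(R):=\cC_k^A\cdots\cC_j^A\,R\,\cC_j^B\cdots\cC_k^B,\qquad
\pi_{k,j}:=\|\cC_k^A\cdots\cC_j^A\|\,\|\cC_j^B\cdots\cC_k^B\|,\qquad
\Pi_k:=\sum_{j=1}^k\pi_{k,j}.
\]
Starting from $X_0=0$, $w_0=f$, $t_0=g$, the inexact iteration of \cite{Kue24} sets $X_k=X_{k-1}+\gamma_kz_ky_k^*$, where
\begin{equation}\label{standard}
\begin{aligned}
(A+\beta_kM)z_k&=w_{k-1}-r_k^A,&\qquad w_k&=w_{k-1}+\gamma_kMz_k,\\
(B+\alpha_kC)^*y_k&=t_{k-1}-r_k^B,& t_k&=t_{k-1}+\overline{\gamma_k}C^*y_k,
\end{aligned}
\end{equation}
and $r_k^A,r_k^B$ are the residuals left by the inner solvers.

\begin{defin}[Residuals and residual gap]
For each iteration in this paper,
\[
\Rt_k:=AX_kC+MX_kB+fg^*,\qquad \Rc_k:=w_kt_k^*,\qquad \gap_k:=\Rc_k-\Rt_k .
\]
The residuals of the exact iteration are $\Rx_0:=fg^*$ and $\Rx_k:=\cT_{k,1}(fg^*)$.
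\end{defin}

Expanding the products shows that every $H\in\C^{n\times m}$ satisfies
\begin{equation}\label{split}
\gamma_k(AHC+MHB)=(A-\alpha_kM)H(B-\beta_kC)-(A+\beta_kM)H(B+\alpha_kC).
\end{equation}
For \eqref{standard} and $H=z_ky_k^*$, the right-hand side equals $(w_k-r_k^A)(t_k-r_k^B)^*-(w_{k-1}-r_k^A)(t_{k-1}-r_k^B)^*$. Summation recovers the formula of \cite[Theorem~2]{Kue24},
\begin{equation}\label{oldgap}
\gap_k=\eta_k^A+\eta_k^B,\qquad \eta_k^A:=\sum_{j=1}^kr_j^A(t_j-t_{j-1})^*,\qquad \eta_k^B:=\sum_{j=1}^k(w_j-w_{j-1})(r_j^B)^*.
\end{equation}
With $\check c_k:=1+\max(\|\cC_k^A\|,\|\cC_k^B\|)$, \cite[Theorem~3]{Kue24} states that $\|\gap_{\kmax}\|\le\eps$ holds for \eqref{standard} if
\begin{equation}\label{oldcrit}
\check c_k\left(\|r_k^A\|\|t_{k-1}\|+\|r_k^B\|\|w_{k-1}\|+2\|r_k^A\|\|r_k^B\|\right)\le\frac{\eps}{\kmax},\qquad 1\le k\le\kmax .
\end{equation}

\subsection{The corrected iteration and its properties}
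Algorithm~\ref{alg} solves the same two shifted systems, one after the other. Before each solve, the opposite residual factor is orthonormalized, and the part of the gap which lies along it is moved into the right-hand side. The explicit formulas for $w_k,t_k$ in the last line are known for exact solves \cite[Remark~4.3]{SS24}, \cite[Section~2.4]{BW26}.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\caption{Inexact LR-ADI iteration with corrected right-hand sides}\label{alg}
$X_0=0$, $w_0=f$, $t_0=g$.\;
\For{$k=1,2,\ldots,\kmax$}{
$U_k=\orth(w_{k-1})$,\quad $b_k=(w_{k-1}t_{k-1}^*-\vartheta_k^B\gap_{k-1})^*U_k$.\;
Solve $(B+\alpha_kC)^*\tilde y_k\approx b_k$, with residual $r_k^B=b_k-(B+\alpha_kC)^*\tilde y_k$.\;
$h_k=(B+\alpha_kC)^*\tilde y_k$,\quad $V_k=\orth(h_k)$,\quad $y_k=\tilde y_kh_k^\dagger V_k$.\;
$a_k=(U_kh_k^*-\vartheta_k^A\gap_{k-1/2})V_k$, where $\gap_{k-1/2}:=U_kh_k^*-\Rt_{k-1}$.\;
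Solve $(A+\beta_kM)z_k\approx a_k$, with residual $r_k^A=a_k-(A+\beta_kM)z_k$.\;
$X_k=X_{k-1}+\gamma_kz_ky_k^*$ (in factored form),\quad $w_k=(A-\alpha_kM)z_k$,\quad $t_k=(B-\beta_kC)^*y_k$.\;
}
\end{algorithm2e}

The weights $\vartheta_k^A,\vartheta_k^B\in[0,1]$ determine how much of the gap is moved.

\begin{defin}[Full and capped correction]
The \emph{full correction} is $\vartheta_k^A=\vartheta_k^B=1$, that is,
\begin{equation}\label{fullrhs}
b_k=(\Rt_{k-1})^*U_k,\qquad a_k=\Rt_{k-1}V_k .
\end{equation}
The \emph{capped correction} with tolerances $\delta_k^A,\delta_k^B>0$ requires $\|r_k^A\|_F\le\delta_k^A$, $\|r_k^B\|_F\le\delta_k^B$ and uses
\[
\vartheta_k^B=\min\left(1,\frac{\delta_k^B}{\|U_k^*\gap_{k-1}\|_F}\right),\qquad
\vartheta_k^A=\min\left(1,\frac{\delta_k^A}{\|\gap_{k-1/2}V_k\|_F}\right),
\]
with the value $1$ if the denominator vanishes.
\end{defin}

All blocks have at most $r$ columns, so $X_k$ has rank at most $kr$, as in \eqref{standard}.

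\begin{theorem}\label{thm:ident}
For any weights and any inner residuals, Algorithm~\ref{alg} satisfies
\begin{align}
\gap_{k-1/2}&=(I-\vartheta_k^BU_kU_k^*)\gap_{k-1}-U_k(r_k^B)^*,\label{half1}\\
\gap_k&=\gap_{k-1/2}(I-\vartheta_k^AV_kV_k^*)-r_k^AV_k^*,\label{half2}\\
\Rt_k-\Rx_k&=-\gap_k+\sum_{j=1}^k\cT_{k,j}(\gap_j-\gap_{j-1}).\label{deviation}
\end{align}
\end{theorem}
\begin{proof}
Since $h_k=b_k-r_k^B$ and $U_kU_k^*w_{k-1}=w_{k-1}$,
\[
U_kh_k^*=w_{k-1}t_{k-1}^*-\vartheta_k^BU_kU_k^*\gap_{k-1}-U_k(r_k^B)^*.
\]
Subtracting $\Rt_{k-1}$ gives \eqref{half1}. Next, $(B+\alpha_kC)^*y_k=h_kh_k^\dagger V_k=V_k$. Thus \eqref{split} with $H=z_ky_k^*$ yields $\Rt_k-\Rt_{k-1}=w_kt_k^*-(a_k-r_k^A)V_k^*$, which means
\begin{equation}\label{gapformula}
\gap_k=(a_k-r_k^A)V_k^*-\Rt_{k-1}.
\end{equation}
Inserting $a_k$ and using $h_k^*V_kV_k^*=h_k^*$ gives \eqref{half2}. Finally, by \eqref{gapformula},
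\[
\Rc_k=\cC_k^A(a_k-r_k^A)V_k^*\cC_k^B=\cC_k^A\left(\Rc_{k-1}+\gap_k-\gap_{k-1}\right)\cC_k^B .
\]
Solving this recursion from $\Rc_0=fg^*$ and subtracting $\gap_k$ proves \eqref{deviation}.
\end{proof}

With exact solves all gaps vanish, and \eqref{gapformula} gives $z_ky_k^*=(A+\beta_kM)^{-1}\Rx_{k-1}(B+\alpha_kC)^{-1}$. Algorithm~\ref{alg} then produces the usual ADI iterates.

\section{Residual thresholds for the inner linear systems}\label{sec:inner}
Under the full correction, the two terms in \eqref{half1} have orthogonal column spaces, and the two terms in \eqref{half2} have orthogonal row spaces. This gives our main result.

\begin{theorem}[Square-root stopping criterion]\label{thm:main}
Let Algorithm~\ref{alg} be applied to \eqref{sylv}.
\begin{enumerate}
\item[(a)] With the full correction,
\begin{equation}\label{squares}
\|\gap_k\|^2\le\sum_{j=1}^k\left(\|r_j^A\|^2+\|r_j^B\|^2\right),
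\end{equation}
and the same holds with Frobenius norms on both sides. In particular, if
\begin{equation}\label{newcrit}
\sqrt{\|r_k^A\|^2+\|r_k^B\|^2}\le\frac{\eps}{\sqrt{\kmax}},\qquad 1\le k\le\kmax,
\end{equation}
then $\|\gap_k\|\le\eps$ for all $k\le\kmax$.
\item[(b)] With the capped correction,
\[
\|\gap_k\|_F^2\le\sum_{j=1}^k\left((\delta_j^A)^2+(\delta_j^B)^2\right),\qquad
\|\gap_k-\gap_{k-1}\|_F\le2(\delta_k^A+\delta_k^B).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Because $U_k$ and $V_k$ have orthonormal columns, \eqref{half1} and \eqref{half2} give
\begin{align*}
\gap_{k-1/2}^*\gap_{k-1/2}&=\gap_{k-1}^*(I-U_kU_k^*)\gap_{k-1}+r_k^B(r_k^B)^*,\\
\gap_k\gap_k^*&=\gap_{k-1/2}(I-V_kV_k^*)\gap_{k-1/2}^*+r_k^A(r_k^A)^*.
\end{align*}
Both projectors are $\preceq I$. Taking largest eigenvalues, we obtain
\[
\|\gap_k\|^2\le\|\gap_{k-1/2}\|^2+\|r_k^A\|^2\le\|\gap_{k-1}\|^2+\|r_k^B\|^2+\|r_k^A\|^2 .
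\]
Taking traces gives the Frobenius version. The claims follow from $\gap_0=0$.

(b) The step \eqref{half1} leaves $(I-U_kU_k^*)\gap_{k-1}$ unchanged. With $x:=\|U_k^*\gap_{k-1}\|_F$, the remaining component satisfies
\[
\|U_k^*\gap_{k-1/2}\|_F\le(1-\vartheta_k^B)x+\delta_k^B=\max(x,\delta_k^B).
\]
Hence $\|\gap_{k-1/2}\|_F^2\le\|\gap_{k-1}\|_F^2+(\delta_k^B)^2$. Moreover, $\|\gap_{k-1/2}-\gap_{k-1}\|_F\le\vartheta_k^Bx+\delta_k^B\le2\delta_k^B$. The same argument applies to the conjugate transpose of \eqref{half2}. Combining the half steps proves both bounds.
\end{proof}

\paragraph{Discussion and consequences}
Each right-hand side is fixed before its solve begins, so \eqref{newcrit} can be enforced by ordinary residual tests. The two iterations scale their right-hand sides differently. We therefore compare them through the relative inner residuals $\rho_k^A,\rho_k^B$, the residual norms divided by the norms of the right-hand sides. Criterion \eqref{oldcrit} reads
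\[
\rho_k^A+\rho_k^B+2\rho_k^A\rho_k^B\le\frac{\eps}{\check c_k\,\kmax\,\|w_{k-1}\|\|t_{k-1}\|},
\]
where $\|w_{k-1}\|\|t_{k-1}\|\ge\|\Rc_{k-1}\|$. By \eqref{fullrhs} we have $\|a_k\|,\|b_k\|\le\|\Rt_{k-1}\|$, so \eqref{newcrit} holds as soon as
\[
\sqrt{(\rho_k^A)^2+(\rho_k^B)^2}\le\frac{\eps}{\sqrt{\kmax}\,\|\Rt_{k-1}\|}.
\]
At equal outer residual norms, the admissible relative tolerances thus grow by a factor of at least $\check c_k\sqrt{\kmax}$. No norm of a Cayley transform has to be estimated.

\subsection{Distance to the exact iteration}
A small gap makes the computed residual reliable. Whether it stays close to the exact residual also depends on how later steps propagate a perturbation. Example~2 below shows that this effect cannot be ignored for \eqref{standard} either.

\begin{theorem}\label{thm:dist}
Let Algorithm~\ref{alg} be applied to \eqref{sylv}, and let $k\le\kmax$.
\begin{enumerate}
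\item[(a)] With the full correction, if \eqref{newcrit} holds in the first $k$ steps, then $\|\Rt_k-\Rx_k\|\le(1+2\Pi_k)\eps$.
\item[(b)] With the capped correction,
\[
\|\Rt_k-\Rx_k\|_F\le\Big(\sum_{j=1}^k\big((\delta_j^A)^2+(\delta_j^B)^2\big)\Big)^{1/2}+2\sum_{j=1}^k\pi_{k,j}(\delta_j^A+\delta_j^B).
\]
If all tolerances equal $\delta$, the right-hand side is $(\sqrt{2k}+4\Pi_k)\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The map $\cT_{k,j}$ increases the spectral and Frobenius norms by at most the factor $\pi_{k,j}$. Apply Theorem~\ref{thm:main} to \eqref{deviation}, using $\|\gap_j-\gap_{j-1}\|\le2\eps$ in case (a).
\end{proof}

Field-of-values assumptions like those of \cite[Section~3.2.1]{Kue24} make $\Pi_k$ bounded.

\begin{corollary}\label{cor:fov}
Suppose that for all $j$ the functions $(x-\alpha_j)/(x+\beta_j)$ and $(x-\beta_j)/(x+\alpha_j)$ are analytic and bounded in modulus by $q^A$ and $q^B$ on the fields of values of $AM^{-1}$ and $C^{-1}B$, respectively, where $q:=q^Aq^B<1$. Then the capped correction with
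\[
\delta_j^A=\delta_j^B=\frac{\eps}{\sqrt{2\kmax}+4(1+\sqrt2)^2\min\big(\kmax,\frac{q}{1-q}\big)}
\]
gives $\|\Rt_k-\Rx_k\|_F\le\eps$ for all $k\le\kmax$.
\end{corollary}
\begin{proof}
By \cite{CP17}, if $\phi$ is analytic on the field of values of a matrix $H$, then $\|\phi(H)\|$ is at most $1+\sqrt2$ times the maximum of $|\phi|$ there. Applied to whole products, this gives $\pi_{k,j}\le(1+\sqrt2)^2q^{k-j+1}$. Now use Theorem~\ref{thm:dist}(b).
\end{proof}

The recent proof of Crouzeix's conjecture in \cite{LS26} allows $1+\sqrt2$ to be replaced by $2$.

\subsection{Optimality of the threshold}
We next show that no other choice of right-hand sides does better in the worst case. It suffices to consider $r=1$.

\begin{defin}[$k$-step scheme]
A \emph{$k$-step scheme} forms $X_j=X_{j-1}+\gamma_jz_jy_j^*$ for $j=1,\ldots,k$, with $X_0=0$. The vectors $z_j$ and $y_j$ come from inexact solves with $A+\beta_jM$ and $(B+\alpha_jC)^*$, carried out in either order. Before each solve the scheme chooses a right-hand side and a relative tolerance $\rho_j^A$ or $\rho_j^B$ in $[0,1)$, as arbitrary functions of the data and of all earlier results. The solver may return any vector that meets this tolerance. A sequence of such results is a \emph{run}, and its \emph{mean threshold} is
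\[
\bar\delta:=\Big(\prod_{j=1}^k\rho_j\,\|\Rx_{j-1}\|\Big)^{1/k},\qquad \rho_j:=\sqrt{(\rho_j^A)^2+(\rho_j^B)^2}.
\]
\end{defin}

Both \eqref{standard} and Algorithm~\ref{alg} are of this form. In the latter, the scalar which turns $\tilde y_j$ into $y_j$ can be moved into the second right-hand side.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $\eps>0$ and $0<\nu\le1$. There are an equation \eqref{sylv} with $r=1$, $M=C=I$ and a real diagonal negative definite matrix $A=B$ of order $k+1$, and real shifts with $\Rx_k=0$, such that the following hold.
\begin{enumerate}
\item[(a)] Every $k$-step scheme which achieves $\|\Rt_k\|\le\eps$ in all runs has a run with $\bar\delta\le(1+\nu)^4\eps/\sqrt k$.
\item[(b)] With the full correction and suitable tolerances, Algorithm~\ref{alg} achieves $\|\Rt_k\|\le\eps$ and $\bar\delta\ge(1+\nu)^{-2}\eps/\sqrt k$ in all runs.
\end{enumerate}
\end{theorem}

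In our example each step has to remove one large singular value of the error. The next lemma measures how much an inexact step then adds to the largest of the small singular values.

\begin{lemma}\label{lem:step}
Let $P\in\C^{n\times n}$, $1\le s<n$, $\sigma_s(P)\ge L>0$ and $0<\omega<1$. For each $\hat y\ne0$ and $\rho_y\in[0,1)$ there is a vector $y$ with $\|y-\hat y\|\le\rho_y\|\hat y\|$ and the following property. Suppose that $\hat z$ and $\rho_z\ge0$ are such that $\sigma_s(P-zy^*)\le\omega L$ whenever $\|z-\hat z\|\le\rho_z\|\hat z\|$. Then for one of these $z$, the matrix $P^+:=P-zy^*$ satisfies
\[
\sigma_s(P^+)^2-\sigma_{s+1}(P)^2\ge(1-\omega)^{4s}(\rho_y^2+\rho_z^2)\,\frac{\vol_s(P)^2}{\vol_{s-1}(P^+)^2}.
\]
\end{lemma}
\begin{proof}
Write $\sigma_i:=\sigma_i(P)$ and let $v$ be the $(s+1)$st right singular vector of $P$. After adjusting its phase, $\hat y=\|\hat y\|(u\cos\phi+v\sin\phi)$ with a unit vector $u\perp v$ and $0\le\phi\le\pi/2$. Put $\phi':=\max(\phi,\arcsin\rho_y)$ and
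\[
y:=\|\hat y\|\cos(\phi'-\phi)\,(u\cos\phi'+v\sin\phi').
\]
Then $y\ne0$, $\|y-\hat y\|=\|\hat y\|\sin(\phi'-\phi)\le\rho_y\|\hat y\|$ and $|v^*y|\ge\rho_y\|y\|$. By rescaling $y$ and $\hat z$ inversely we may assume $\|y\|=1$.

Let $P':=P(I-yy^*)$ have singular values $\sigma_i'$. With $x:=Py-z$ we have $P^+=P'+xy^*$, and so $P^+(P^+)^*=P'(P')^*+xx^*$. Therefore $\sigma_{i+1}\le\sigma_i'\le\sigma_i(P^+)$. In particular,
\[
\sigma_{s+1}\le\sigma_s'\le\omega L,\qquad \sigma_i'\ge L\quad(i<s).
\]
Let $u'$ be the $s$th left singular vector of $P'$. Moving $z$ from $\hat z$ along a suitable multiple of $u'$, we fix an admissible $z$ with $|(u')^*x|\ge\rho_z\|\hat z\|$.

\emph{The error in $y$.} We claim that
\begin{equation}\label{lb1}
\big((\sigma_s')^2-\sigma_{s+1}^2\big)\vol_{s-1}(P^+)^2\ge\rho_y^2(1-\omega^2)^s\vol_s(P)^2 .
\end{equation}
This is clear if $\rho_y=0$. Otherwise let $\mathcal W$ be the span of the first $s+1$ right singular vectors of $P$. Let $c$ be the normalized coordinate vector of the projection of $y$ onto $\mathcal W$, so that $|c_{s+1}|\ge\rho_y$. Put $D:=\diag(\sigma_i^2-\sigma_{s+1}^2)_{i\le s+1}$. The compression of $P^*P-\sigma_{s+1}^2I$ to the $s$-dimensional space $\mathcal W\cap y^\perp$ is positive semidefinite, with determinant
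\[
c^*\operatorname{adj}(D)\,c=|c_{s+1}|^2\prod_{i\le s}(\sigma_i^2-\sigma_{s+1}^2)\ge\rho_y^2(1-\omega^2)^s\vol_s(P)^2 .
\]
Since $P=P'$ on $y^\perp$, its $i$th largest eigenvalue is at most $(\sigma_i')^2-\sigma_{s+1}^2\le\sigma_i(P^+)^2$. This proves \eqref{lb1}.

\emph{The error in $z$.} Compress $P^+(P^+)^*-(\sigma_s')^2I$ to the span of the first $s$ left singular vectors of $P'$. The result is positive semidefinite, with determinant $|(u')^*x|^2\prod_{i<s}((\sigma_i')^2-(\sigma_s')^2)$. Its $i$th largest eigenvalue is at most $\sigma_i(P^+)^2-(\sigma_s')^2$. Hence
\begin{equation}\label{lb2}
\big(\sigma_s(P^+)^2-(\sigma_s')^2\big)\vol_{s-1}(P^+)^2\ge\rho_z^2(1-\omega^2)^{s-1}\|\hat z\|^2\vol_{s-1}(P')^2 .
\end{equation}

\emph{The size of $\hat z$.} As $z=\hat z$ is admissible, $P-\hat zy^*=K+G$ with $\operatorname{rank}K\le s-1$ and $\|G\|\le\omega L$. The matrix $K':=K(I-yy^*)=P'-G(I-yy^*)$ has rank $s-1$, because $\sigma_i'\ge L>\|G\|$ for $i<s$. Thus $\range K'=\range K$, and this space contains $Ky$. From $P-G=K'+(Ky+\hat z)y^*$ and $K'y=0$, the Gram determinant formula gives
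\[
\vol_s(P-G)=\vol_{s-1}(K')\operatorname{dist}(Ky+\hat z,\range K')\le\vol_{s-1}(K')\,\|\hat z\|.
\]
By Weyl's inequality for singular values it follows that
\[
(1-\omega)^s\vol_s(P)\le(1+\omega)^{s-1}\vol_{s-1}(P')\,\|\hat z\|.
\]
The right-hand side of \eqref{lb2} is therefore at least
\[
\rho_z^2\,\frac{(1-\omega)^{3s-1}}{(1+\omega)^{s-1}}\vol_s(P)^2\ge\rho_z^2(1-\omega)^{4s}\vol_s(P)^2 .
\]
Adding \eqref{lb1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take distinct numbers $\lambda_1,\ldots,\lambda_{k+1}\in[1,1+\nu]$ and, for $\zeta\ge1$, set
\[
A=B=-\diag(\lambda_i),\qquad \alpha_j=\beta_j=-\lambda_j,\qquad f=g=(\zeta^k,\zeta^{k-1},\ldots,\zeta,0)^T .
\]
Both Cayley transforms of step $j$ are diagonal, with entries $(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$. Hence $\Rx_k=0$. For $j\le k$, the exact factor $w_{j-1}=t_{j-1}$ vanishes in its first $j-1$ entries. Its $j$th entry is
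\[
d_j=f_j\prod_{i<j}\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i},
\]
and its later entries are $O(|d_j|/\zeta)$ as $\zeta\to\infty$.

The solution $X$ has entries $f_if_l/(\lambda_i+\lambda_l)$. The Cauchy matrix $[1/(\lambda_i+\lambda_l)]_{i,l\le k}$ is positive definite, so $L:=\sigma_k(X)\to\infty$ as $\zeta\to\infty$. Cauchy's determinant formula gives $\vol_k(X)=\prod_{j\le k}d_j^2/(2\lambda_j)$. Put $\omega:=\eps/(2L)$ and fix $\zeta$ so large that $\omega<1$ and
\[
(1-\omega)^{2k}\ge\frac1{1+\nu},\qquad \frac\eps\nu\le\|\Rx_{j-1}\|\le(1+\nu)d_j^2\quad(1\le j\le k).
\]
Then
\begin{equation}\label{volX}
\vol_k(X)\ge\prod_{j=1}^k\frac{\|\Rx_{j-1}\|}{2(1+\nu)^2}.
\end{equation}

(a) Let $E_j:=X-X_j$. Since $E_k=\int_0^\infty e^{At}\Rt_ke^{Bt}\,dt$, every run has $\|E_k\|\le\eps/2=\omega L$. Consider step $j$ and put $s:=k-j+1$. As $X_{j-1}$ has rank at most $j-1$, we have $\sigma_s(E_{j-1})\ge L$. Every outcome of step $j$ can be continued to a run, in which $E_j-E_k$ has rank at most $s-1$. Thus every outcome satisfies $\sigma_s(E_j)\le\omega L$. In particular, the first right-hand side of the step is nonzero.

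The shifted matrices have condition number at most $1+\nu$. A solve with relative tolerance $\rho$ may therefore return any vector within relative distance $\rho/(1+\nu)$ of its exact solution. Apply Lemma~\ref{lem:step} to $P=E_{j-1}$, or to $E_{j-1}^*$ if the system with $A$ is solved first, and absorb $\gamma_j$ into the second vector. Doing so for $j=1,\ldots,k$ produces a run with
\[
\sigma_{k-j+1}(E_j)^2-\sigma_{k-j+2}(E_{j-1})^2\ge\frac{\rho_j^2}{(1+\nu)^4}\,\frac{\vol_{k-j+1}(E_{j-1})^2}{\vol_{k-j}(E_j)^2}.
\]
The sum of the left-hand sides telescopes and is at most $\|E_k\|^2$. The product of the volume ratios is $\vol_k(X)^2$. The inequality of arithmetic and geometric means and \eqref{volX} now give
\[
\frac{\eps^2}4\ge\frac{k}{(1+\nu)^4}\Big(\vol_k(X)\prod_{j=1}^k\rho_j\Big)^{2/k}\ge\frac{k\,\bar\delta^2}{4(1+\nu)^8}.
\]

(b) The Cayley transforms have norm at most $\nu/2$. Hence $\Pi_j\le\nu^2/3$ and $1+2\Pi_j\le1+\nu$. Choose
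\[
\delta:=\frac{\eps}{(1+\nu)\sqrt{2k}},\qquad \rho_j^A=\rho_j^B:=\frac{\delta}{\|\Rx_{j-1}\|+\eps}.
\]
If $\|\Rt_{j-1}-\Rx_{j-1}\|\le\eps$, then \eqref{fullrhs} shows that both inner residuals of step $j$ have norm at most $\delta$. By induction and Theorem~\ref{thm:dist}(a), with $\eps/(1+\nu)$ in place of $\eps$, we get $\|\Rt_j-\Rx_j\|\le\eps$ for all $j\le k$. Finally, $\eps\le\nu\|\Rx_{j-1}\|$ gives $\bar\delta\ge\sqrt2\,\delta/(1+\nu)$.
\end{proof}

Since $\nu$ is arbitrary, the right-hand side of \eqref{newcrit} cannot be multiplied by any constant greater than one. Part (a) bounds a geometric mean, so unequal or adaptive tolerances do not help either.

\subsection{A threshold independent of the number of steps}
Theorem~\ref{thm:lower} allows no more columns than the exact iteration needs. Additional columns remove the dependence on $\kmax$, because the Frobenius bound of Theorem~\ref{thm:dist}(b) limits the number of large singular values of the residual. We eliminate these by iterative refinement, a standard device; see \cite{BL25} for a low-rank version.

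Assume that $\ell$ pairs of shifts with $\pi_{\ell,1}\le1/10$ are used cyclically. The Cayley transforms commute, so any $\ell$ consecutive ones form a full cycle. Hence $\pi_{k,j}$ decays geometrically in $k-j$, and $\Pi:=\sup_k\Pi_k$ is finite. A \emph{refinement pass} for an approximation with true residual $R\ne0$ consists of three steps.
\begin{enumerate}
\item Let $S$ be the part of the singular value decomposition of $R$ with singular values greater than $\|R\|/2$.
\item Apply $\ell$ steps of Algorithm~\ref{alg} to \eqref{sylv} with $S$ in place of $fg^*$. Use the weights $\vartheta_j^A=\vartheta_j^B=0$ and require $\|r_j^A\|,\|r_j^B\|\le\|R\|/(20(\ell+\Pi))$.
\item Add the result to the approximation.
\end{enumerate}
The tolerance in a pass is a fixed fraction of the current residual norm.

\begin{theorem}\label{thm:free}
Let $\ell$ pairs of shifts with $\pi_{\ell,1}\le1/10$ be used cyclically. Let $\eps,\mu>0$, and let $k$ be such that $\|\Rx_k\|_F\le\eps$. Perform $k$ steps of Algorithm~\ref{alg} with the capped correction and
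\[
\delta_j^A=\delta_j^B=\delta:=\eps\sqrt{\frac{\mu}{32\ell}} .
\]
Then repeated refinement passes reach a true residual of spectral norm at most $\eps$ after appending at most $\mu k+32\ell+16\mu\Pi^2$ columns to each solution factor.
\end{theorem}
\begin{proof}
Consider one pass. Put $\lambda:=\|R\|/2$, $s:=\operatorname{rank}S$ and $Q:=R-S$. Then $\|Q\|\le\lambda$ and $s\lambda^2\le\|S\|_F^2$. The new residual is $Q+E$, where $E$ is the true residual of the auxiliary equation. For zero weights, Theorem~\ref{thm:ident} gives
\[
E=\cT_{\ell,1}(S)+\sum_{j=1}^\ell(\mathrm{id}-\cT_{\ell,j})\big(U_j(r_j^B)^*+r_j^AV_j^*\big).
\]
This is a sum of matrices of rank at most $s$, whose spectral norms add up to at most
\[
\frac{\|R\|}{10}+(\ell+\Pi_\ell)\frac{2\|R\|}{20(\ell+\Pi)}\le\frac{2\lambda}5 .
\]
Thus $\|E\|\le2\lambda/5$ and $\|E\|_*\le2s\lambda/5$. It follows that $\|Q+E\|\le0.7\|R\|$ and
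\[
\|Q+E\|_F^2\le\|Q\|_F^2+(2\|Q\|+\|E\|)\|E\|_*\le\|Q\|_F^2+\tfrac{24}{25}s\lambda^2\le\|R\|_F^2 .
\]
So the passes terminate, and the Frobenius norm never exceeds $F:=\|\Rt_k\|_F$.

A pass appends at most $\ell s\le4\ell F^2/\|R\|^2$ columns, and it is made only if $\|R\|>\eps$. Counting backwards from the last pass, the total is at most
\[
\frac{4\ell F^2}{\eps^2}\sum_{i\ge0}0.49^i\le\frac{8\ell F^2}{\eps^2}.
\]
By Theorem~\ref{thm:dist}(b), $F\le\sqrt{2k}\,\delta+\eps+4\Pi\delta$. Hence $F^2\le4k\delta^2+4\eps^2+64\Pi^2\delta^2$, and inserting $\delta$ gives the claim.
\end{proof}

For fixed coefficients and shifts, the term $32\ell+16\mu\Pi^2$ does not depend on $\eps$ or $k$. It can be large, so the theorem is mainly of asymptotic interest.

\subsection{Practical considerations}
\subsubsection{Cost of the correction}
No $n\times m$ matrix is formed in Algorithm~\ref{alg}. With $X_{k-1}=Z\Gamma Y^*$ in the usual factored form,
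\[
\Rt_{k-1}V_k=A\big(Z\Gamma(Y^*CV_k)\big)+M\big(Z\Gamma(Y^*BV_k)\big)+f(g^*V_k),
\]
and $(\Rt_{k-1})^*U_k$ is evaluated in the same way. These two products also supply the capped weights. The additional work in step $k$ consists of $O(r)$ sparse matrix-vector products and $O((n+m)kr^2)$ operations. Earlier inner residuals are not stored.

\subsubsection{Keeping the standard recurrences}
The two solves in Algorithm~\ref{alg} are sequential. To keep them independent, one can retain \eqref{standard} and move only the centres of the stopping tests. Assume that the factors $w_j,t_j$ are nonzero, and put $\tau_k:=\min_{0\le j\le k}\|t_j\|$ and $\tau_k':=\min_{0\le j\le k}\|w_j\|$. With $\eta_k^A,\eta_k^B$ from \eqref{oldgap}, define
\[
p_k^A:=\eta_k^At_k(t_k^*t_k+\tau_k^2I)^{-1},\qquad p_k^B:=(\eta_k^B)^*w_k\big(w_k^*w_k+(\tau_k')^2I\big)^{-1}.
\]
The differences $r_k^A-p_{k-1}^A$ and $r_k^B-p_{k-1}^B$ are the inner residuals for the right-hand sides $w_{k-1}-p_{k-1}^A$ and $t_{k-1}-p_{k-1}^B$. Both right-hand sides are known before step $k$.

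\begin{theorem}\label{thm:orig}
Suppose that the iteration \eqref{standard} has nonzero residual factors and satisfies
\[
\|r_k^A-p_{k-1}^A\|^2\|t_{k-1}\|^2+\|r_k^B-p_{k-1}^B\|^2\|w_{k-1}\|^2\le\frac{\eps^2}{8\kmax},\qquad1\le k\le\kmax .
\]
Then $\|\gap_k\|\le\chi_k\eps$ for all $k\le\kmax$, where $\chi_k:=\max(\|t_k\|/\tau_k,\|w_k\|/\tau_k')$.
\end{theorem}
\begin{proof}
For $p\in\C^{n\times r}$ let $\Phi_k(p):=(\eta_k^A-pt_k^*)(\eta_k^A-pt_k^*)^*+\tau_k^2pp^*$. Completing the square gives
\[
\Phi_k(p)=\Phi_k(p_k^A)+(p-p_k^A)(t_k^*t_k+\tau_k^2I)(p-p_k^A)^* .
\]
By \eqref{oldgap}, $\eta_k^A-r_k^At_k^*=\eta_{k-1}^A-r_k^At_{k-1}^*$. Together with $\tau_k\le\tau_{k-1}\le\|t_{k-1}\|$, this yields
\[
\Phi_k(p_k^A)\preceq\Phi_k(r_k^A)\preceq\Phi_{k-1}(r_k^A)\preceq\Phi_{k-1}(p_{k-1}^A)+2\|t_{k-1}\|^2\|r_k^A-p_{k-1}^A\|^2I .
\]
We have $\Phi_0(p_0^A)=0$ and
\[
\eta_k^A=\begin{bmatrix}\eta_k^A-p_k^At_k^*&\ \tau_kp_k^A\end{bmatrix}\begin{bmatrix}I\\ t_k^*/\tau_k\end{bmatrix}.
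\]
Since $\chi_k\ge1$, it follows that
\[
\|\eta_k^A\|^2\le(1+\chi_k^2)\|\Phi_k(p_k^A)\|\le4\chi_k^2\sum_{j=1}^k\|t_{j-1}\|^2\|r_j^A-p_{j-1}^A\|^2 .
\]
The same argument bounds $(\eta_k^B)^*$. Hence $\|\gap_k\|^2\le2(\|\eta_k^A\|^2+\|\eta_k^B\|^2)\le\chi_k^2\eps^2$.
\end{proof}

\section{Examples}\label{sec:ex}
Both examples concern the standard iteration \eqref{standard} with $M=I$, $C=I$, $\alpha_j=\beta_j=-1$, $r_j^B=0$ and $k=\kmax$.

\paragraph{Example 1: linear accumulation without a correction}
Let $A=B=-1/3$ and $f=g=1$. Both Cayley transforms equal $-1/2$, so $\check c_j=3/2$ and $t_j=(-1/2)^j$. The inner residuals $r_j^A=2\eps/(3kt_{j-1})$ satisfy \eqref{oldcrit} with equality, and \eqref{oldgap} gives $\gap_k=-\eps$. The gap is linear in the $r_j^A$, so the right-hand side of \eqref{oldcrit} cannot be enlarged. A larger threshold thus requires a change such as those in Theorems~\ref{thm:main} and~\ref{thm:orig}.

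\paragraph{Example 2: products of Cayley transforms matter}
Corollary~5 in the December 2023 version of \cite{Kue24} asserts that \eqref{oldcrit} implies
\[
\|\Rt_k\|\le\|\Rx_k\|+\Big(1+\frac1k\sum_{j=1}^k\check c_j\Big)\eps .
\]
This constant needs a further hypothesis. Let $N$ be the nilpotent shift of order $k+1$, with $Ne_i=e_{i+1}$ for $i\le k$, and take
\[
A=-(I+4N)(I-4N)^{-1},\qquad B=-3,\qquad f=e_2,\qquad g=1 .
\]
Both coefficients are stable. We have $\cC_j^A=4N$, $\cC_j^B=1/2$, $\check c_j=5$ and $\Rx_k=0$. Choose $r_1^A=\delta e_1$ with $\delta=\eps/(5k)$, and $r_j^A=0$ for $j>1$. Then \eqref{oldcrit} holds. From $w_j=\cC_j^Aw_{j-1}+(I-\cC_j^A)r_j^A$ we find
\[
w_k=4^{k-1}\delta(e_k-4e_{k+1}),\qquad t_k=2^{-k},\qquad\|\gap_k\|=\delta/2 .
\]
Therefore $\|\Rt_k\|\ge(2^k-1)\eps/(5k)$, which exceeds the asserted bound $6\eps$ for $k\ge8$. The factors $\pi_{k,j}$ in Theorem~\ref{thm:dist} account for this kind of transient growth. The example does not affect \cite[Theorem~3]{Kue24}, and it is excluded by the field-of-values assumptions made later in that paper.

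\section{Conclusions and open questions}\label{sec:concl}
When the right-hand sides of LR-ADI are projections of the true residual, the inner residuals enter the gap through a sum of squares. The threshold $\eps/(\check c_k\kmax)$ then becomes $\eps/\sqrt{\kmax}$, and this is best possible in the worst case for schemes with $\kmax$ rank-one updates. With a contracting cycle of shifts and additional columns, the dependence on $\kmax$ disappears.

The savings in computing time remain to be measured, since actual inner residuals need not accumulate as in the worst case. The behaviour of the correction in floating-point arithmetic is also open. A further question is the best threshold for a given number of additional columns, between the situations of Theorems~\ref{thm:lower} and~\ref{thm:free}.

\end{document}
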